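# Recursive Mean-Payoff Games under Modular Strategies: One-Exit Hardness and Conditionally Tight Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular strategy in a recursive game may use only the history of the current procedure call. For mean-payoff objectives, Chatterjee and Velner decided the existence of a winning modular strategy in pseudo-polynomial time when the numbers of modules and exits are fixed, and they proved undecidability for six-dimensional weights. We show how far these results can be improved. Let $n$ be the number of vertices, $W$ the largest absolute weight, $E$ the number of exits, and $M$ the number of modules that have an exit. The first three results concern one dimension.

(1) For fixed $M$ and $E$ the problem can be solved in time $O(n^{(M+1)(E+1)+4}\,W^{E+1})$.

(2) With binary weights it is NP-complete already for $M=E=1$. Under the Strong Exponential Time Hypothesis (SETH), time $2^{o(n)}W^{E-\varepsilon}$ is impossible for every fixed $E$.

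(3) With weights in $\{-1,0,1\}$ and fixed $E>2M$, SETH excludes time $O(n^{(M+1)(E-2M)-\varepsilon})$. The exponent of $n$ in (1) is then optimal up to an additive $O(M^2)$. For these weights and fixed $M$, the problem is W[P]-complete in the parameter $E$.

(4) In two dimensions the problem is undecidable, even without recursion and with three modules that have at most one exit each.

## 1 Introduction

This work gives nearly matching algorithms and conditional lower bounds for mean-payoff games under modular strategies. We recall the model, describe what is known and what is left open, and then state our results.

**Mean-payoff games with recursion.** In a mean-payoff game two players move a token through a weighted graph, and player 1 wants the long-run average weight to be non-negative [7]. To model programs with procedures, the graph is divided into *modules* that call each other. A module returns through one of its *exits*, which play the role of return values. If player 1 may use the entire history, these games are undecidable [5]. A *modular* strategy, introduced by Alur, La Torre and Madhusudan [1, 2], sees only the current call. It corresponds to one implementation of each procedure that works in every calling context.

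**Relevant parameters.** We write $n$ for the number of vertices, $W$ for the largest absolute weight, $E$ for the total number of exits, and $M\le E$ for the number of modules that have an exit. The initial module never returns and is not counted in $M$. By *unit weights* we mean weights in $\{-1,0,1\}$.

**Previous results and open questions.** The closest results are due to Chatterjee and Velner.

1. *(Hardness).* The one-dimensional problem is NP-complete [5]. The known reductions need unboundedly many modules [5] or unboundedly many exits [1], [6, Section 4.2].
2. *(Algorithm).* With $\mu\ge M$ modules in total, the problem can be solved in time $(n\mu)^{O(\mu^5+\mu E^2)}W^{O(\mu^2+E)}$ [6, Section 4.3].
3. *(Parameterized complexity).* A fixed parameter tractable algorithm would give one for parity games [6, Section 4.4]. This is no longer evidence of hardness, since parity games are now known to be fixed parameter tractable [4].
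4. *(Several dimensions).* The problem is undecidable in six dimensions, for three modules with at most one exit each and no recursion [6, Section 4.1].

To our knowledge the following questions have not been answered. (A) For a fixed number of modules and exits, is a pseudo-polynomial dependence on $W$ necessary? (B) What is the right exponent of $n$, and is the problem fixed parameter tractable? (C) In which dimension does undecidability begin?

**Our contributions.** Items 1–3 concern one dimension.

1. *(Algorithm).* For fixed $M$ and $E$ we obtain time $O(n^{(M+1)(E+1)+4}W^{E+1})$ (Theorem 1). The algorithm guesses one number per exit. The main step shows that numbers of magnitude $O((En)^{M+1}W)$ suffice, so that $E$ does not occur in the exponent of their range.
2. *(Dependence on the weights).* With binary weights the problem is NP-complete for $M=E=1$. Under SETH it has no $2^{o(n)}W^{E-\varepsilon}$ algorithm for any fixed $E$ (Theorem 2). Without recursion, two exits suffice for NP-completeness (Theorem 4). This answers (A).
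3. *(Dependence on the size).* For unit weights and fixed $E>2M$, SETH excludes time $O(n^{(M+1)(E-2M)-\varepsilon})$. Under the weaker Exponential Time Hypothesis (ETH), the best exponent is $\Theta(ME)$ for all $M\le E$ with $E\ge3$. For unit weights and fixed $M$, the problem is W[P]-complete in $E$ (Theorem 3). Under ETH the exponent is $\Theta(M^2)$ when every module has at most one exit (Theorem 4). This answers (B).
4. *(Two dimensions).* Undecidability holds in two dimensions, with the same restrictions on the modules as in [6] (Theorem 5). This answers (C).

**Sources of the techniques.** Signatures, their verification by finite mean-payoff games, and the generation of large weights by nested calls come from [5, 6]. Guessing one piece of information per exit goes back to [1]. Our lower bounds read the Gray code of a number by repeated folding, a device familiar from neural networks [14]. Satisfying assignments were hidden among the fixed points of a monotone function of one variable in [8]. There the function is given by a Boolean circuit, whereas we have only minimum, maximum and addition. The undecidability proof adapts the tableau game of Jančar, Osička and Sawa [12], with the width of the tableau chosen by a module.

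## 2 Algorithm for One-Dimensional Mean-Payoff Objectives

In this section we reduce a recursive game to a family of finite games, and then bound the size of the family. We begin with the definitions.

**Recursive game graphs.** A recursive game consists of finitely many disjoint directed graphs, called modules. They have three kinds of vertices.

- A *node* belongs to player 1 or player 2 and has at least one outgoing edge. These edges carry integer weights.
- An *exit* has no outgoing edge.
- A *box* is labelled by a module. For each exit $x$ of that module it has one outgoing *return edge*, of weight $0$.

Each module has one distinguished node, its *entry*. The initial module has no exit. A game is *hierarchical* if its call graph is acyclic. A *sink* is a node whose only edge is a self-loop of weight $0$. We assume $E,W\ge1$, and we discard dominated parallel edges of nodes, so that there are at most $n^2$ edges.

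The model of [6] also allows choices and weights at returns. Inserting a node after each return gives our form. This multiplies $n$ by at most $E+1$ and does not change the winner.

**Plays and invocations.** A play starts at the entry of the initial module. At a node, its owner picks an edge. At a box, the box is pushed on the stack and the play moves, with weight $0$, to the entry of the called module. At an exit $x$, the top box is popped and its return edge for $x$ is taken. Player 1 wins if the lower limit of the average weights of the prefixes is non-negative.

An *invocation* is a finite path from the entry of a module to the exit that ends this call. It includes all nested calls.

**Modular strategies.** The *local history* is the sequence of edges of the current module taken during the current call. It includes return edges, but nothing that happened inside nested calls. A player-1 strategy is *modular* if it depends only on the local history, and *memoryless* if it depends only on the current node. We ask whether some modular strategy wins against all strategies of player 2.

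**Finite mean-payoff games.** From a given vertex of a finite game, exactly one of the following holds [7]. Either player 1 has a memoryless strategy under which all reachable cycles are non-negative, and she wins. Or player 2 has a memoryless strategy under which all reachable cycles are negative, and he wins. With $n$ vertices, $m$ edges and weights bounded by $W$, the winner can be found in time $O(nmW)$ [3].

### 2.1 Signature games

**Signatures.** A *signature* is a function $s$ from exits to $\mathbb Z\cup\{-\infty,+\infty\}$. For a modular strategy $\tau$, let $s_\tau(x)$ be the infimum of the weights of the invocations that are consistent with $\tau$ and end in $x$.

**The game $G_s$.** This finite game has the vertices, the initial vertex and the node edges of the recursive game. Boxes and exits belong to player 2 and have the following edges.

- A box has a *call edge* of weight $0$ to the entry of the called module.
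- The return edge of a box for $x$ is deleted if $s(x)=+\infty$. Otherwise it becomes a *summary edge*, of weight $s(x)$ if this value is finite and of weight $-\Omega$ if $s(x)=-\infty$. In the last case the edge is called *heavy*.
- An exit $x$ with finite $s(x)$ has a *check edge* of weight $-s(x)$ to the entry of its own module. If $s(x)=+\infty$, it has a self-loop of weight $-1$. If $s(x)=-\infty$, it has a self-loop of weight $0$.

Here $\Omega$ is $n$ times the maximum of $W$ and all finite values $|s(x)|$. Thus every simple cycle through a heavy edge is negative.

To *contract* a path of the recursive game, we replace each maximal finished call by its summary edge, and each step into an unfinished call by a call edge.

**Lemma 1.** *If a memoryless strategy $\tau$ wins $G_s$ for some signature $s$, then $\tau$ is a winning modular strategy.*

*Proof.* Let $H$ be the part of $G_s$ reachable under $\tau$. It has no negative cycle. Hence no heavy edge lies on a closed walk of $H$, and every walk in $H$ has weight at least $-n\Omega$.

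*Claim.* Let $\rho$ be an invocation consistent with $\tau$ that starts at an entry in $H$ and ends in $x$. Then its local history is a walk in $H$, and $s(x)<+\infty$. If $s(x)$ is finite, then $w(\rho)\ge s(x)$, and all invocations nested in $\rho$ end in exits of finite value.

We use induction on the length of $\rho$. Whenever the local history reaches a box of $H$, the called entry lies in $H$. By induction the summary edge for this call exists. So the local history stays in $H$ and $x\in H$, which excludes $s(x)=+\infty$. If $s(x)$ is finite, the local history and the check edge form a closed walk. This walk is non-negative and has no heavy edge. Applying the induction hypothesis to the calls along it proves the claim.

Now let $\pi$ be a play consistent with $\tau$. By the claim its contraction is an infinite walk in $H$, and this walk uses each heavy edge at most once. Choose a position $t_0$ of $\pi$ that survives the contraction and comes after all heavy edges. By the claim, every call finished after $t_0$ ends in an exit $x$ of finite value and has weight at least $s(x)$.

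So for every $t\ge t_0$, the weight of the segment of $\pi$ from $t_0$ to $t$ is at least the weight of its own contraction, which is at least $-n\Omega$. Thus the prefix weights of $\pi$ are bounded below, and player 1 wins $\pi$. ∎

**Lemma 2.** *If $\tau$ is a winning modular strategy, then player 1 wins $G_{s_\tau}$. If $\tau$ is also memoryless, then $\tau$ itself wins $G_{s_\tau}$.*

*Proof.* Put $s=s_\tau$. Let player 1 follow $\tau$ in $G_s$, starting a new local history after each call edge and each check edge. Call a play *negative* if every cycle formed by its edges is negative. It suffices to show that no resulting play is negative. Indeed, a memoryless winning strategy of player 2 would produce a negative play. For memoryless $\tau$, so would a reachable negative cycle.

Suppose $\pi$ is such a negative play. For each exit $y$ with $s(y)<+\infty$, fix an invocation consistent with $\tau$ that ends in $y$ and weighs no more than the summary edges for $y$. Substituting these invocations for summary edges does not increase weights. It preserves consistency, because $\tau$ is modular.

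Suppose $\pi$ reaches an exit. Let $x$ be the first one, and let $P$ be the part of $\pi$ from the end of the preceding call edge to $x$. Substitution turns $P$ into an invocation, so $s(x)\le w(P)$. Then either $x$ has a self-loop of weight $0$, or $P$ and the check edge form a non-negative closed walk. Both contradict the choice of $\pi$.

Hence $\pi$ reaches no exit, and substitution turns it into a play of the recursive game consistent with $\tau$. The first $t$ edges of $\pi$ weigh at most $-t/n+O(1)$, and the substituted invocations have bounded length. So this play has negative mean payoff, a contradiction. ∎

Together the two lemmas recover the result of [5] that memoryless modular strategies suffice.

### 2.2 Small signatures

In the next two lemmas $\tau$ is a memoryless winning modular strategy, $s=s_\tau$, and $H$ is the part of $G_s$ reachable under $\tau$. By Lemma 2, $H$ has no negative cycle. We show that the finite negative values of $s$ on $H$ are small in magnitude, and that the positive values can be compressed.

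**Lemma 3.** *Every exit $x\in H$ with finite $s(x)$ satisfies $s(x)\ge-(En)^MW$.*

*Proof.* Consider invocations that are consistent with $\tau$ and start at an entry in $H$. Call such an invocation *tight* if its weight is the value of its exit and it is shortest with this property. Tight invocations have three properties.

- Every invocation nested in a tight one is tight, since otherwise we could replace it by a lighter one, or by a shorter one of equal weight. Hence contraction preserves the weight of every prefix.
- The nesting depth is at most $E$, since tight invocations with the same exit have the same length.
- The local history repeats no vertex. A repetition would give a closed walk in $H$, which is non-negative and could be removed.

We prove by induction on $j\ge1$ that a tight invocation $\rho$ involving at most $j$ modules has weight at least $-(En)^jW$. Let $A$ be the module of $\rho$. Write $\rho=\rho'\rho''$, where $\rho''$ begins at the last moment at which an invocation of $A$ starts. The part $\rho'$ may be empty. It contracts to a closed walk in $H$ through the entry of $A$, so $w(\rho')\ge0$.

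At the start of $\rho''$ at most $E$ invocations are in progress, and each has at most $n$ local edges left. So $\rho''$ consists of at most $En$ pieces. Each piece is a single edge or a complete tight call that does not involve $A$. If $j=1$, only single edges occur. In all cases each piece weighs at least $-(En)^{j-1}W$, which completes the induction.

Every module involved in an invocation has an exit, so we may take $j=M$. ∎

**Lemma 4.** *Let $R=(En)^{M+1}W$. The strategy $\tau$ wins $G_{s'}$ for a signature $s'$ whose finite values lie in $[-R,2R]$.*

*Proof.* By the claim in Lemma 1, an exit $x\notin H$ with $s(x)<+\infty$ belongs to a module that $H$ never enters. We reset these values to $+\infty$, which does not affect the cycles of $H$.

Let $D=R/E=n(En)^MW$. Using intervals of integers, define

$$U=[0,R)\ \cup\bigcup_{x:\ 0<s(x)<\infty}[s(x),\,s(x)+D),\qquad
\phi(z)=\begin{cases}z&z\le0,\\ |U\cap[0,z)|&z>0.\end{cases}$$

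Since $|U|\le2R$, the function $\phi$ has the following properties.

(a) It is non-decreasing, and $\phi(z+c)\le\phi(z)+c$ for $c\ge0$.

(b) We have $\phi(z)=z$ for $z\le R$, and $\phi(z)\le2R$ for all $z$.

(c) If $z$ is $0$ or a finite value of $s$, and $0\le c\le D$, then $\phi(z+c)=\phi(z)+c$.

(d) For $z,z'\ge0$ we have $\phi(z+z')\le\phi(z)+\phi(z')$. If one of the arguments is at most $R$, this follows from (a) and (b). Otherwise the right side is at least $2R$.

Obtain $s'$ by applying $\phi$ to the finite values of $s$. Its range is as required, by (b) and Lemma 3. The graph reachable under $\tau$ is still $H$, so it remains to check its simple cycles.

A simple cycle of $H$ has no heavy edge. It has at most one check edge: tracing the cycle backwards from an exit, we stay in that module until we meet its entry, where the check edge closes the cycle. So its non-negativity under $s$ can be written as

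$$z\le c+\sum_i z_i .$$

Here $-z$ is the weight of the check edge, with $z=0$ if there is none. The $z_i$ are the positive summary weights. The number $c$ is the sum of all other weights, and it is the same under $s'$. Lemma 3 gives $c\ge-D$.

If $c\ge0$, then (a) and (d) give $\phi(z)\le c+\sum_i\phi(z_i)$. If $c<0$, then (c), (a) and (d) give

$$\phi(z)-c=\phi(z-c)\le\phi\Big(\sum_i z_i\Big)\le\sum_i\phi(z_i).$$

In both cases the cycle is non-negative under $s'$. ∎

**Algorithm.** Enumerate all signatures with finite values in $[-R,2R]$, and accept if player 1 wins $G_s$ for one of them. Lemmas 1, 2 and 4 show that this is correct.

**Complexity.** There are at most $(3R+3)^E\le(6R)^E$ signatures. Each game has $n$ vertices, $O(n^2)$ edges and weights bounded by $2nR$, so it is solved in time $O(n^4R)$.

**Theorem 1.** *The existence of a winning modular strategy for a one-dimensional mean-payoff objective can be decided in time*

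$$O\Big(n^4\big(6(En)^{M+1}W\big)^{E+1}\Big).$$

*For fixed $M$ and $E$ this is $O(n^{(M+1)(E+1)+4}\,W^{E+1})$.*

**Remark 1.** A recent preprint [13] solves finite mean-payoff games of bit length $L$ in time $2^{O(\log^2L)}$. With that subroutine, the running time for fixed $E$ becomes $n^{O(\log n)}W^{E+o(1)}$, which matches the exponent of $W$ in Theorem 2 exactly. None of our theorems depends on [13].

## 3 Lower Bounds for One-Dimensional Mean-Payoff Objectives

In this section we show that the enumeration in Theorem 1 is essentially unavoidable, by encoding a truth assignment in the signature.

**Key obstacles and overview of the solution.** There are three difficulties. (a) The game must read the individual bits of a value $s(x)$ using only minimum, maximum and addition. Folding does this. (b) Folding needs both $s(x)$ and $-s(x)$. The check edge supplies $-s(x)$, and two recursive calls before the check edge turn this into $s(x)$. (c) Player 2 can recurse forever, so no path to a recursive call may be negative. We add a large weight before the calls and subtract it afterwards.

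**Hypotheses.** ETH states that for some $\delta_0>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta_0N})$. We use SETH in its sparse form [10, 11]: for every $\delta>0$ there are $q$ and $c$ such that $q$-SAT with $N$ variables and at most $cN$ clauses cannot be solved in time $O(2^{(1-\delta)N})$.

### 3.1 Min-max networks

A *network* is an acyclic weighted game graph whose leaves are given values. The value of any other vertex is the maximum (for player 1) or minimum (for player 2), over its edges, of the edge weight plus the value of the successor. The *outcome* of a path to a leaf is its weight plus the value of the leaf. By backward induction, the value of a vertex is the best outcome that player 1 can guarantee from it, and one memoryless strategy achieves this from all vertices. We use the same name for a vertex and its value.

**The folding network.** The folding network of depth $b$ has two leaves $u_b$ and $\bar u_b$. For $t=b-1,\dots,0$, with $d_t=2^{t+1}-1$, it has the vertices

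$$u_t=\min(u_{t+1},\ \bar u_{t+1}+d_t),\qquad \bar u_t=\max(\bar u_{t+1},\ u_{t+1}-d_t),$$

$$g_t=u_{t+1}-2^t,\qquad \bar g_t=\bar u_{t+1}+2^t-1 .$$

**Lemma 5.** *The following assertions hold.*

1. *For all leaf values and all $t$, we have $u_t+\bar u_t=u_b+\bar u_b$.*
2. *If $(u_b,\bar u_b)=(z,-z)$ with $z\in\mathbb Z$, then exactly one of $g_t,\bar g_t$ is non-negative. Let the $t$-th bit of $z$ be $1$ if $g_t\ge0$, and $0$ otherwise.*
3. *The integers $z\in[0,2^b)$ give all $2^b$ bit strings, and each of them gives $u_0=\bar u_0=0$.*

*Proof.* If $u_{t+1}\le\bar u_{t+1}+d_t$, then $(u_t,\bar u_t)=(u_{t+1},\bar u_{t+1})$. Otherwise $(u_t,\bar u_t)=(\bar u_{t+1}+d_t,\,u_{t+1}-d_t)$. This proves the first assertion. The second follows because $g_t$ and $\bar g_t$ are integers with sum $-1$.

For the third, note that $u_t=\min(u_{t+1},2^{t+1}-1-u_{t+1})$. The map from $u_{t+1}$ to the pair formed by the $t$-th bit and $u_t$ is therefore a bijection from $[0,2^{t+1})$ to $\{0,1\}\times[0,2^t)$. ∎

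**Example.** For $b=2$, the numbers $0,1,2,3$ give the strings $00,01,11,10$.

**The network of a circuit.** Let $C$ be a Boolean circuit with $rb$ inputs, with negations pushed to the inputs. Take $r$ folding networks, and identify the literals of $C$ with their vertices $g_t$ and $\bar g_t$. Turn AND gates into minima and OR gates into maxima, with edges of weight $0$. The result is a network $\mathcal N_C$ whose root is the output gate.

For $z\in\mathbb Z^r$, let $F(z)$ be the value of the root when the $j$-th pair of leaves $(u^j_b,\bar u^j_b)$ has values $(z_j,-z_j)$. A gate has non-negative value exactly when it is true under the bits of $z$. Lemma 5 therefore gives

$$C\text{ is satisfiable}\iff\exists z\in\mathbb Z^r:\ F(z)\ge0\iff\exists z\in[0,2^b)^r:\ F(z)\ge0.\tag{1}$$

Put $K=2^{b+1}$. Along any path from the root, the absolute weights sum to less than $K$.

### 3.2 Hardness for a single module

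For an exit $x$, an *$x$-box* is a box that calls the module of $x$ and continues only if the call returns through $x$. Its other return edges lead to a sink.

**The reduction.** In the game $\mathcal A_C$, the initial module calls a module $A$ once and then moves to a sink. The module $A$ has exits $x_1,\dots,x_r$. Its entry belongs to player 2, who has three kinds of moves.

- *Cap.* An edge of weight $K$ leads to each exit $x_j$.
- *Floor.* An edge of weight $0$ leads to a box that calls $A$. The return edges for $x_1,\dots,x_r$ lead back to this box.
- *Test.* An edge of weight $K$ leads to the root of $\mathcal N_C$. From the leaf $\bar u^j_b$, an edge of weight $-K$ leads to $x_j$. From the leaf $u^j_b$, the play passes through two $x_j$-boxes, and then an edge of weight $-K$ leads to $x_j$.

**Lemma 6.** *Player 1 has a winning modular strategy in $\mathcal A_C$ if and only if $C$ is satisfiable.*

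*Proof.* Consider a signature with finite values $s(x_j)=z_j$. A *test cycle* of $G_s$ takes the test move, a path of some weight $p$ from the root to a leaf, the route to the exit, and the check edge. Its weight is $p-z_j$ at the leaf $\bar u^j_b$, and $p+2z_j-z_j$ at the leaf $u^j_b$. In both cases this is the outcome of the path for the leaf values $(z_j,-z_j)$.

Suppose player 1 wins. Take a memoryless winning strategy $\tau$ and put $z_j=s_\tau(x_j)$. By Lemma 2, $\tau$ wins $G_{s_\tau}$. The cap gives $z_j\le K$, and the summary loop at the floor box gives $z_j\ge0$. All test cycles consistent with $\tau$ are non-negative, so $F(z)\ge0$. By (1), $C$ is satisfiable.

Conversely, choose $z\in[0,2^b)^r$ with $F(z)\ge0$, and put $s(x_j)=z_j$. Let $\tau$ be optimal in the network. Then the test cycles consistent with $\tau$ are non-negative. So are the sink loops, the floor loops, and the cycles formed by a cap and a check edge. Every other simple cycle ends with a call edge to the entry of $A$. These cycles are non-negative by the following property.

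$(*)$ *Every path of $G_s$ from the entry of $A$ that is consistent with $\tau$ and uses no call edge or check edge has non-negative weight.*

This is clear for the cap and the floor. In a test, the initial weight $K$ covers all losses in the network, and the summary edges are non-negative. After the last edge $-K$ the weight is at least $z_j\ge0$, because the test cycle is non-negative. This proves $(*)$. Thus $\tau$ wins $G_s$, and Lemma 1 applies. ∎

**Theorem 2.** *Consider one-dimensional games with $M=1$ and binary weights.*

1. *The existence of a winning modular strategy is NP-complete for $E=1$.*
2. *Under SETH, for every fixed $E\ge1$ and $\varepsilon>0$, it cannot be decided in time $2^{o(n)}W^{E-\varepsilon}$.*

*Proof.* Membership in NP is shown in [5]. Hardness is Lemma 6 with $r=1$.

For the second assertion, take a sparse formula with $N$ variables. Let $r=E$ and $b=\lceil N/E\rceil$, adding unused variables if necessary. Then $n=O(N)$ and $W=O(2^{N/E})$. The assumed algorithm decides satisfiability in time $2^{(1-\varepsilon/E)N+o(N)}$, contradicting SETH. ∎

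### 3.3 Hardness for unit weights

**The reduction.** Fix $M\ge1$ and a power of two $B\ge2$, and choose $b$ with $2^b=B^{M+1}$. Starting from $\mathcal A_C$, put $A_M=A$ and add modules $A_1,\dots,A_{M-1}$ with player-2 entries.

Each $A_i$, including $A_M$, receives two new exits $y_i^+$ and $y_i^-$, and a new branch from its entry to each of them. For $i=1$, the branch to $y_1^\pm$ consists of $B$ edges of weight $\pm1$. For $i>1$, it consists of $B$ consecutive $y_{i-1}^\pm$-boxes. In the old boxes, returns through the new exits lead to a sink.

Now consider an old edge of weight $\pm c$, where $0<c\le K=2B^{M+1}$. Write $c=\sum_{i=0}^Mc_iB^i$ with $0\le c_i\le2B$. Replace the edge by a chain that has $c_0$ edges of weight $\pm1$ and, for each $i\ge1$, $c_i$ copies of a $y_i^\pm$-box. All signs in a chain agree with the sign of the old edge.

The resulting game has unit weights and $M$ modules with exits, and

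$$E=r+2M,\qquad n=O(|C|+rbMB).$$

**Lemma 7.** *Player 1 has a winning modular strategy in this game if and only if $C$ is satisfiable.*

*Proof.* The exit $y_i^\pm$ can be reached only through its own branch. By induction on $i$, every strategy $\tau$ has $s_\tau(y_i^\pm)=\pm B^i$. With these values each chain has the weight of the edge it replaces. So the first direction of Lemma 6 is unchanged.

For the converse, extend the signature in Lemma 6 by these values. A new branch followed by its check edge has weight $0$. A call edge into $A_i$ with $i<M$ lies on no cycle, since these modules call only modules of smaller index. Apart from sink loops, the only other new simple cycles leave a chain by a call edge into $A_M$.

Along a chain the accumulated weight changes monotonically. By $(*)$ it is non-negative at both ends, and hence throughout. So these cycles are also non-negative, and Lemma 1 applies. ∎

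For the parameterized statement we use two standard facts [9, Chapter 3]. The class W[P] consists of the problems solvable in fixed parameter tractable time with $f(k)\log n$ nondeterministic bits, for a computable $f$. Deciding whether a circuit has a satisfying assignment with exactly $k$ ones is W[P]-complete.

**Theorem 3.** *Consider the existence of a winning modular strategy in one-dimensional games with unit weights, at most $E$ exits, and at most $M$ modules with exits.*

1. *Under SETH, for all fixed $M\ge1$, $E>2M$ and $\varepsilon>0$, it cannot be decided in time $O(n^{(M+1)(E-2M)-\varepsilon})$.*
2. *Under ETH there is $\delta>0$ such that, for all fixed $1\le M\le E$ with $E\ge3$, it cannot be decided in time $O(n^{\delta ME})$.*
3. *For every fixed $M\ge1$ it is W[P]-complete with parameter $E$.*

*Proof.* (1) Put $r=E-2M$ and $h=r(M+1)$. For a formula with $N$ variables take $B=2^{\lceil N/h\rceil}$. Then $rb\ge N$ and $n=O(N2^{N/h})$. An $O(n^{h-\varepsilon})$ algorithm would decide satisfiability in time $N^{O(1)}2^{(1-\varepsilon/h)N}$.

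(2) Use the same reduction with $M'=\min(M,\lfloor E/3\rfloor)$ in place of $M$. Then $h=(M'+1)(E-2M')\ge ME/9$. An $O(n^{\delta ME})$ algorithm would solve 3-SAT in time $N^{O(1)}2^{9\delta N}$. This contradicts ETH if $9\delta<\delta_0$.

(3) Given a circuit with $N\ge2$ inputs, describe an assignment with $k$ ones by the binary indices of these ones. A circuit of polynomial size checks that the indices are valid and distinct, and that the assignment is satisfying. Apply Lemma 7 to it with $r=k$ and $B=2^{\lceil\log_2N\rceil}$. The game has polynomial size and $k+2M$ exits.

For membership, note that $R\le n^{2M+2}$. A signature from Lemma 4 therefore has $O(E\log n)$ bits, and $G_s$ can be solved in polynomial time. ∎

### 3.4 Hardness for hierarchical games and single-exit games

The reductions above use recursion, and Theorem 3 uses a module with many exits. We now show that hardness persists without either one of these features.

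**The trade-off network.** The network $T$ is a folding network with an added player-2 root. The root has edges of weight $0$ to $u_0$ and $\bar u_0$, and edges of weight $K$ to both leaves. For a memoryless strategy, let $\alpha$ and $\beta$ be the least weights of consistent paths from the root to $\bar u_b$ and to $u_b$, respectively. Both are finite.

**Lemma 8.** *Every memoryless strategy has $\alpha+\beta\le0$. For each integer $z\in[0,2^b)$, some memoryless strategy has $(\alpha,\beta)=(z,-z)$.*

*Proof.* Give the leaves the values $\bar u_b=-\alpha$ and $u_b=-\beta$. The strategy guarantees a non-negative outcome, so $u_0,\bar u_0\ge0$. By Lemma 5(1), $-\alpha-\beta\ge0$.

For the leaf values $(u_b,\bar u_b)=(z,-z)$, the root has value $0$ by Lemma 5(3). An optimal strategy has $\alpha\ge z$ and $\beta\ge-z$, and the first part forces equality. ∎

**Theorem 4.** *For one-dimensional games the following hold.*

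1. *With binary weights, the existence of a winning modular strategy is NP-complete for hierarchical games with $M=1$ and $E=2$.*
2. *Under ETH there is $\delta>0$ such that, for every fixed $M\ge3$, it cannot be decided in time $O(n^{\delta M^2})$, even for unit weights and at most one exit per module.*

*Proof.* By Lemmas 1 and 2 it suffices to consider memoryless strategies, and such a strategy $\tau$ is winning exactly when it wins $G_{s_\tau}$.

(1) Take $r=1$. Make $T$ a module whose leaves $\bar u_b$ and $u_b$ are exits $x$ and $\bar x$. Then $s_\tau(x)=\alpha$ and $s_\tau(\bar x)=\beta$. The initial module is $\mathcal N_C$, entered at its root. Its leaf $u^1_b$ leads back to the root through an $x$-box, and its leaf $\bar u^1_b$ does so through an $\bar x$-box.

The cycles inside $T$ are non-negative by the definition of $\alpha$ and $\beta$. So $\tau$ wins exactly when it guarantees a non-negative outcome in $\mathcal N_C$ for the leaf values $(\alpha,\beta)$. Since $\beta\le-\alpha$, this implies $F(\alpha)\ge0$. Conversely, every pair $(z,-z)$ with $z\in[0,2^b)$ is available by Lemma 8. By (1), player 1 wins if and only if $C$ is satisfiable.

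(2) Take copies $T_1,\dots,T_r$ of $T$ and a module $Z$ without exits. In $T_j$, the leaf $\bar u_b$ is the only exit, and the leaf $u_b$ is a box that calls $Z$. The initial module calls $Z$. The module $Z$ is $\mathcal N_C$, entered at its root, with the following continuations.

- From $u^j_b$ the play takes an edge of weight $K$, a box that calls $T_j$, and an edge of weight $-K$ to the root.
- From $\bar u^j_b$ it takes a box that calls $T_j$ and returns to a sink.

The exit of $T_j$ has value $\alpha_j$, and the cycles of $G_{s_\tau}$ that are consistent with $\tau$ and avoid the root of $Z$ are non-negative. The lightest way back to that root weighs $\beta_j$ from $\bar u^j_b$, and $\min(\alpha_j,K+\beta_j)$ from $u^j_b$. These numbers are at most $-\alpha_j$ and $\alpha_j$. Equality holds when $(\alpha_j,\beta_j)=(z_j,-z_j)$ with $0\le z_j<2^b$. As before, player 1 wins if and only if $C$ is satisfiable.

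To obtain unit weights, add $2d$ single-exit modules $P_i^\pm$ for $1\le i\le d$, as in [6, Section 4.4]. The module $P_1^\pm$ has $B$ consecutive edges of weight $\pm1$, and $P_i^\pm$ calls $P_{i-1}^\pm$ exactly $B$ times. With $2^b=B^{d+1}$, replace weights by chains as in Section 3.3. Call edges into the new modules lie on no cycle, and the cycles inside them have weight $0$. So the winner is unchanged.

Finally take $r=d=\lfloor M/3\rfloor$ and $h=d(d+1)\ge M^2/15$. At most $M$ modules have an exit. With $B=2^{\lceil N/h\rceil}$, a 3-CNF formula with $N$ variables gives $n=O(N2^{N/h})$. The assertion follows for $15\delta<\delta_0$. ∎

## 4 Undecidability for Two-Dimensional Mean-Payoff Objectives

In this section weights are pairs of integers, and player 1 must achieve a non-negative mean payoff in both coordinates. We use only weights $(d,-d)$ with $d\in\{-1,0,1\}$, and call $d$ the *label*. Player 1 then wins a play exactly when its average label tends to $0$.

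**Computation sequences.** Consider a deterministic Turing machine that starts in state $q_0$ on a blank one-way tape and never leaves the tape on the left. A cell contains a tape symbol, a pair of a state and a tape symbol, or a separator $\#$. The blank is $\square$.

Let $f$ be the usual local rule, which gives the next content of a cell from the cell and its two neighbours. We set $f(\cdot,\#,\cdot)=\#$, so a head that moves onto a separator disappears. A cell does not change if none of the three cells holds the head. For $\ell\ge2$ define

$$a_i=\square\ \ (i<0),\qquad a_0=\#,\qquad a_1=(q_0,\square),\qquad a_i=f(a_{i-\ell-1},a_{i-\ell},a_{i-\ell+1})\ \ (i\ge2).$$

Then $a_{t\ell}=\#$ for all $t\ge0$. By induction on $t$, the next $\ell-1$ symbols form the configuration at time $t$, as long as the head has stayed within $\ell-1$ cells. Afterwards they contain no head. So the machine halts if and only if, for some $\ell$, some $a_i$ contains the halting state.

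**The reduction.** The game has three modules. Unspecified labels are $0$.

- The initial module calls $V$ forever.
- The module $S$ has two edges labelled $-1$, leading to a player-1 node. There she may repeat a self-loop labelled $-1$, or exit.
- At the entry of $V$, player 1 may repeat a self-loop labelled $+1$, or move to a node $[a]$ where $a$ contains the halting state.

The module $V$ has a player-1 node $[a]$ for every cell content $a$, with the following options.

1. *Finish.* If $a=\#$, she may exit. If $a=(q_0,\square)$, she may exit by an edge labelled $-1$. If $a=\square$, she may take an edge labelled $+1$ to a node where she can repeat a self-loop labelled $+1$, or exit.
2. *Justify.* She names a triple with $f(c_{-1},c_0,c_1)=a$. Player 2 then either continues or challenges.
   - To continue, he picks $\theta\in\{-1,0,1\}$. The play takes an edge labelled $\theta$, calls $S$, and moves to $[c_\theta]$.
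   - After a challenge, two edges labelled $-1$ lead to a node where player 1 can repeat a self-loop labelled $-1$, or exit.
3. *Resign.* She moves to a node whose only edge is a self-loop labelled $+1$.

The *counter* is the sum of the labels since the start of the current call of $V$. Intuitively, being at $[a]$ with counter $j$ asserts that $a=a_j$.

**Lemma 9.** *If the machine halts, then player 1 has a winning modular strategy.*

*Proof.* Choose $\ell$ and $i\ge1$ such that $a_i$ contains the halting state. In $S$, player 1 exits with total $-\ell$. In $V$, she counts up to $i$ and moves to $[a_i]$. She can compute the counter from her local history, and she keeps her assertion true as follows.

With counter $j\le1$ she finishes, and exits with counter $0$. With counter $j\ge2$ she names the true triple. If challenged, she exits with counter $0$. Otherwise the play reaches $[a_{j+\theta-\ell}]$ with counter $j+\theta-\ell<j$.

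All calls of $V$ thus end with total $0$ and have bounded length. So the average label tends to $0$. ∎

**Lemma 10.** *If player 1 has a winning modular strategy $\tau$, then the machine halts.*

*Proof.* If $\tau$ never exits $S$, then no consistent play calls $S$, and we may change $\tau$ there. So we may assume that it exits. Since $\tau$ is modular and player 2 has no choice in $S$, all calls of $S$ have the same total $-\ell$, with $\ell\ge2$.

No consistent play stays in one call of $V$ forever. Such a play would either remain in a self-loop with a non-zero label, or pass through infinitely many rounds of bounded length and total $\theta-\ell\le-1$. Both are losing.

Moreover, every consistent invocation of $V$ has total $0$. Otherwise player 2 repeats this invocation forever, which he can do because $\tau$ is modular, and the average label has a non-zero limit.

We claim that $a=a_j$ whenever a consistent play reaches $[a]$ with counter $j$. If $\tau$ finishes, then exiting with total $0$ forces $j=0$, $j=1$ or $j<0$ in the three respective cases, and so $a=a_j$. If $\tau$ justifies, then the possibility of a challenge forces $j\ge2$. In particular the claim holds for all $j\le1$.

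For $j\ge2$ we use induction. Player 2 can reach each $[c_\theta]$ with counter $j+\theta-\ell<j$. Hence $c_\theta=a_{j+\theta-\ell}$ for all three values of $\theta$, and $a=a_j$.

The first node $[a]$ that is visited contains the halting state, so the machine halts. ∎

Lemmas 9 and 10 give the following result.

**Theorem 5.** *The existence of a winning modular strategy for two-dimensional mean-payoff objectives is undecidable. This holds for hierarchical games with three modules, at most one exit per module, and weights in $\{(0,0),(1,-1),(-1,1)\}$.*

**Concluding remarks.** Under SETH, guessing one number per exit is close to the best possible method for one-dimensional modular games. For unit weights and fixed $E>2M$, the optimal exponent of $n$ lies between $(M+1)(E-2M)$ and $(M+1)(E+1)+4$. A second dimension already makes the problem undecidable. We have not determined the additive term in the exponent, the constant in the exponent $\Theta(M^2)$ for single-exit games, or whether two-dimensional games with $M=1$ are decidable.
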